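# On Weight-Free Methods for Vector Optimization: Nonconvex Acceleration and the Optimal Strongly Convex Rate on Every Ordering Cone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Descent methods for vector optimization problems (VOPs) are meant to avoid the selection of weights, yet their iterates change when the objectives are rescaled. We study methods that use no function values and receive each Jacobian only after multiplication by an unknown automorphism of the ordering cone, which may change at every query. For multiobjective problems, such a method sees only the directions of the gradients. We give two such methods for every closed, convex and pointed cone in $\mathbb R^m$ with nonempty interior.

For nonconvex objectives that are bounded below and have Lipschitz first and second derivatives, the first method descends to a Goldstein $(\delta,\epsilon)$-critical point in $O(\sqrt m\,\delta^{-1/2}\epsilon^{-3/2})$ queries, where $\epsilon\le\delta\le1$. For one objective, a search based on Wei–Yao–Liu differences makes it visit a point with gradient norm at most $\epsilon$ within $O(\epsilon^{-7/4})$ queries. This is the optimal deterministic order even when full gradients are available.

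If every scalarization is strongly convex with condition number at most $\kappa$, the second method converges to a Pareto-optimal point at least as good as the starting point. It needs the optimal $O(\sqrt\kappa\log(1/\epsilon))$ queries, with a leading constant independent of the cone and of both dimensions. The methods require bounds on the smoothness constants or on $\kappa$, and their convex subproblems are solved exactly.

**Keywords:** Vector optimization; Wei–Yao–Liu method; Normalized gradient; Nonconvex acceleration; Pareto-optimality

**MSC:** 90C29; 90C26; 90C25; 90C60; 90C52

## 1. Introduction

Conjugate gradient (CG) methods have been studied for vector optimization problems (VOPs) since the work of Lucambio Pérez and Prudente [14]. They are expected to be faster than steepest descent and to spare the user a choice of weights. This paper asks whether these two aims can be guaranteed together.

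We first recall a parameter from scalar optimization. Writing $g_k$ for the current gradient and $\nu_k=g_k/\|g_k\|$, the parameter of Wei, Yao and Liu (WYL) [24] is
$$\beta_k^{WYL}=\frac{\|g_k\|\,\langle g_k,\nu_k-\nu_{k-1}\rangle}{\|g_{k-1}\|^2}.$$
It measures curvature through a difference of *unit* gradients, which we call a WYL difference. Such a difference is unaffected by a rescaling of the objective, even a nonlinear one.

We consider the problem
$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $Q\subset\mathbb R^m$ is a closed, convex and pointed cone with nonempty interior. We write $a\preccurlyeq b$ if $b-a\in Q$, and $a\prec b$ if $b-a\in\operatorname{int}Q$. The choice $Q=\mathbb R^m_+$ gives multiobjective optimization.

Scalarization solves (1.1) by fixing weights in advance. The descent methods of [4, 6] avoid this step, and their CG versions are studied in [9, 14, 15]. Yahaya, Kumam, Salisu and Timothy [25] extended the WYL parameter to nonconvex VOPs with finitely generated cones and obtained convergence results without rates. Weights are still implicit in these methods, because the steepest descent direction depends on the units of the objectives. The experiments in [25], for instance, begin by rescaling each objective.

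Accelerated methods for convex multiobjective problems [21, 22] have the same dependence. Chen, Tang and Yang [2] remove its effect on the strongly convex rate for $Q=\mathbb R^m_+$ by dividing each objective by its known Lipschitz constant. The bargaining methods of Navon et al. [17] and Gupta et al. [10] depend only on gradient directions, but their guarantees are asymptotic. For a single convex objective, acceleration from comparisons or unit gradients is obtained in [13, 20].

For a single nonconvex objective with Lipschitz gradient and Hessian, full gradients give an $\epsilon$-stationary point in $O(\epsilon^{-7/4})$ evaluations [12, 16], improving [1] by a logarithm. Zhou [27] showed that this order is optimal for deterministic methods in unrestricted dimension. Cutkosky, Mehta and Orabona [3] obtain the order $\delta^{-1/2}\epsilon^{-3/2}$ for Goldstein stationarity. These methods use the lengths of the gradients. Without lengths, the bounds known to us are $O(\epsilon^{-2})$ unit gradients [26] and $\tilde O(n^2\epsilon^{-3/2})$ comparisons, the latter obtained by estimating a whole normalized Hessian [23].

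We let the weights be unknown and change arbitrarily at every evaluation, and we prove three results.

1. For nonconvex $F$, bounded below and with Lipschitz first and second derivatives, a strictly decreasing sequence reaches a Goldstein critical point at the accelerated order of [3], up to a factor $\sqrt m$ (Theorem 3.4).
2. Under the same assumptions with $m=1$, $O(\epsilon^{-7/4})$ unit gradients suffice to visit an $\epsilon$-stationary point (Theorem 3.6). The reason is that WYL differences lose only two numbers of the local quadratic model.
3. If all scalarizations are strongly convex with condition number at most $\kappa$, a Pareto-optimal point $z^*$ with $F(z^*)\preccurlyeq F(z_0)$ is approximated in $O(\sqrt\kappa\log(1/\epsilon))$ queries (Theorem 3.11). There is no further factor depending on $\kappa$, $m$ or $Q$.

The cone need not be finitely generated. Our directions have the two-term form of CG directions, but we do not claim that they are conjugate.

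Section 2 gives the preliminaries and the search direction. Section 3 contains the algorithms and their analysis. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

This section defines the notions of optimality, the information available to a method, and the subproblem shared by both algorithms.

**Definition 2.1.** A point $\bar z$ is *Pareto-optimal* if there is no $z$ with $F(z)\preccurlyeq F(\bar z)$ and $F(z)\ne F(\bar z)$. It is *$Q$-critical* if there is no $d$ with $JF(\bar z)d\prec0$.

Let $Q^*=\{q\mid\langle q,a\rangle\ge0\ \ \forall a\in Q\}$. Then $a\preccurlyeq b$ if and only if $\langle q,a\rangle\le\langle q,b\rangle$ for all $q\in Q^*$. Pareto-optimal points are $Q$-critical. By separation, $\bar z$ is $Q$-critical if and only if $JF(\bar z)^Tq=0$ for some $q\in Q^*\setminus\{0\}$. We denote by $\operatorname{Aut}(Q)$ the group of invertible matrices $A$ with $AQ=Q$.

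**Definition 2.2.** A *query* at $z$ returns $A\,JF(z)$, where $A\in\operatorname{Aut}(Q)$ is unknown and may differ from one query to the next. A method is *weight-free* if it accesses $F$ only through queries and the points it generates do not depend on these matrices.

For $Q=\mathbb R^m_+$, a weight-free method depends only on the unit gradients of the objectives.

We use the Koszul–Vinberg characteristic function
$$\varphi(a)=\int_{Q^*}\exp(-\langle q,a\rangle)\,dq,\qquad a\in\operatorname{int}Q.$$
It is smooth and logarithmically convex, tends to $+\infty$ at every boundary point of $Q$, and satisfies $\varphi(Aa)=\varphi(a)/|\det A|$ for $A\in\operatorname{Aut}(Q)$; see [5, Section I.3]. Put $\psi=\varphi^{-1/m}$ on $\operatorname{int}Q$ and $\psi=0$ on the boundary. For $a\in\operatorname{int}Q$, put $p(a)=\nabla\psi(a)/\psi(a)$. When $Q=\mathbb R^m_+$, $\psi$ is the geometric mean.

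**Lemma 2.3.** *Let $a\in\operatorname{int}Q$ and $b\in Q$.*

*(a) The function $\psi$ is continuous, positively homogeneous and superadditive on $Q$. In particular, it is concave and nondecreasing for $\preccurlyeq$.*

*(b) $\langle p(a),a\rangle=1$ and $\langle p(a),b\rangle\ge\psi(b)/\psi(a)$. In particular, $p(a)\in Q^*$.*

*(c) $b\preccurlyeq m\langle p(a),b\rangle\,a$.*

*Proof.* Continuity and homogeneity follow from the properties of $\varphi$. The set $\{\psi\ge1\}=\{\varphi\le1\}$ is convex, and together with homogeneity this gives superadditivity. This proves (a). Euler's identity gives $\langle\nabla\psi(a),a\rangle=\psi(a)$, so concavity gives $\psi(b)\le\langle\nabla\psi(a),b\rangle$. This proves (b).

For (c), let $q$ be a random vector in $Q^*$ with density $\exp(-\langle q,a\rangle)/\varphi(a)$, so that $\mathbb Eq=mp(a)$. Fix $q_0\in Q^*$ with $\langle q_0,a\rangle=1$. For $t\ge0$, the set $tq_0+Q^*$ has probability $\exp(-t)$, and on this set $\langle q,b\rangle\ge t\langle q_0,b\rangle$. Integrating this tail bound gives $m\langle p(a),b\rangle\ge\langle q_0,b\rangle$. Such vectors $q_0$ generate $Q^*$, so (c) follows. ∎

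For a point $y$ that is not $Q$-critical, $w\in\mathbb R^n$ and $\eta>0$, define
$$\Phi(y,w,\eta)=\operatorname{argmin}\Big\{\tfrac12\|d-w\|^2-\eta\log\psi(-JF(y)d)\ \Big|\ JF(y)d\prec0\Big\}. \tag{2.1}$$
For $w=0$ and $Q=\mathbb R^m_+$, this is a multiple of the Nash bargaining direction of [17].

**Lemma 2.4.** *The vector $d=\Phi(y,w,\eta)$ exists, is unique, and is unchanged if $JF(y)$ is replaced by $A\,JF(y)$ with $A\in\operatorname{Aut}(Q)$. With $a=-JF(y)d$, it satisfies*
$$d=w-\eta JF(y)^Tp(a),\qquad \langle d-w,d\rangle=\eta. \tag{2.2}$$

*Proof.* The objective in (2.1) is strongly convex and tends to $+\infty$ at the boundary of its nonempty open domain. Hence it has a unique minimizer. The matrix $A$ preserves the domain and changes the objective by a constant. The first identity in (2.2) is the optimality condition, and the second follows from Lemma 2.3(b). ∎

Whether $y$ is $Q$-critical can also be decided from one query. Hence the algorithms below are weight-free, and in their analysis we may take $A=I$.

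## 3. Algorithms and Their Convergence Analysis

We work under one of the following two assumptions.

**Assumption 3.1.** There are $e\in\operatorname{int}Q$ and $L,M,\Delta>0$ with the following properties. For every $q$ in
$$C=\{q\in Q^*\mid\langle q,e\rangle=1\},$$
the function $\langle q,F\rangle$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian on $\mathbb R^n$. Moreover, $F(z_0)-\Delta e\preccurlyeq F(z)$ for all $z$.

**Assumption 3.2.** There is $\kappa\ge1$ such that, for every $q\in Q^*\setminus\{0\}$, the function $\langle q,F\rangle$ is $\mu_q$-strongly convex for some $\mu_q>0$ and has a $\kappa\mu_q$-Lipschitz gradient.

The algorithms know neither $e$ nor the numbers $\mu_q$.

We begin with Assumption 3.1. Following Goldstein [8] and the multiobjective version in [7], we call $z$ *$(\delta,\epsilon)$-critical* if
$$\operatorname{dist}\big(0,\ \operatorname{conv}\{JF(y)^Tq\mid \|y-z\|\le\delta,\ q\in C\}\big)\le\epsilon.$$
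For $\delta=0$, the left side is the norm of the steepest descent direction associated with $C$.

**Algorithm 1:**

**Step 0:** Given $z_0$ and $\delta,\epsilon>0$, set $j=0$ and
$$N=\Big\lceil\sqrt{m(L+M\delta)\delta/(2\epsilon)}\Big\rceil,\qquad \eta=\frac{\delta^2}{4N^3}.$$

**Step 1 (cycle $j$):** Set $y_0=z_j$ and $d_{-1}=0$. For $k=0,\dots,N-1$, query $y_k$. If $y_k$ is $Q$-critical, stop. Otherwise compute
$$\bar d_k=\Phi(y_k,d_{k-1},\eta),\qquad d_k=2\bar d_k-d_{k-1},\qquad y_{k+1}=y_k+d_k.$$

**Step 2:** Set $z_{j+1}=\frac12(y_{N-1}+y_N)$, increase $j$ by one and go to **Step 1**.

We call a cycle *critical* if the convex hull of the vectors $JF(y_k)^Tq$, taken over its query points and $q\in C$, contains a vector of norm at most $\epsilon$. A cycle in which the algorithm stops is critical. The use of the trapezoidal rule in the next proof follows the heavy-ball analysis of Marumo and Takeda [16].

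**Lemma 3.3.** *Let Assumption 3.1 hold. All query points of cycle $j$ lie within distance $\delta$ of $z_j$. If the cycle is not critical, then*
$$F(z_{j+1})\prec F(z_j),\qquad \psi\big(F(z_j)-F(z_{j+1})\big)\ge\tfrac14\delta\epsilon\,\psi(e).$$

*Proof.* Put $J_k=JF(y_k)$, $a_k=-J_k\bar d_k$ and $p_k=p(a_k)$. By (2.2),
$$d_k=d_{k-1}-2\eta J_k^Tp_k,\qquad \|d_k\|^2-\|d_{k-1}\|^2=4\langle\bar d_k-d_{k-1},\bar d_k\rangle=4\eta. \tag{3.1}$$
Thus $\|d_k\|\le\delta/N$, with equality for $k=N-1$. This proves the first assertion.

Suppose the cycle is not critical. Fix $q\in C$, and put $f=\langle q,F\rangle$ and $g_k=\nabla f(y_k)$. The trapezoidal rule and the Lipschitz continuity of $\nabla f$ give
$$f(y_{k+1})-f(y_k)\le\tfrac12\langle g_k+g_{k+1},d_k\rangle+\tfrac M{12}\|d_k\|^3\qquad(0\le k\le N-2),$$
$$f(z_{j+1})-f(y_{N-1})\le\tfrac12\langle g_{N-1},d_{N-1}\rangle+\tfrac L8\|d_{N-1}\|^2.$$
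In the sum of these inequalities, $g_k$ is paired with $\frac12(d_{k-1}+d_k)=\bar d_k$. The error terms add up to at most $(L+M\delta)\delta^2/(8N^2)\le\delta\epsilon/(4m)$. Since $q\in C$ is arbitrary,
$$F(z_{j+1})\preccurlyeq F(z_j)-a+\frac{\delta\epsilon}{4m}\,e,\qquad a:=\sum_{k=0}^{N-1}a_k. \tag{3.2}$$

Now let $\pi_k=\langle p_k,e\rangle>0$, so that $p_k/\pi_k\in C$. By (3.1),
$$\Big\|\sum_k\pi_kJ_k^T(p_k/\pi_k)\Big\|=\frac{\|d_{N-1}\|}{2\eta}=\frac{2N^2}{\delta}.$$
Since the cycle is not critical, $\epsilon\sum_k\pi_k<2N^2/\delta$. The Cauchy–Schwarz inequality then gives $\sum_k1/\pi_k>\delta\epsilon/2$.

By Lemma 2.3, $a_k\succcurlyeq e/(m\pi_k)$ and $\psi(a_k)\ge\psi(e)/\pi_k$. Summing and using superadditivity, we get
$$a\succcurlyeq\frac{\delta\epsilon}{2m}\,e,\qquad \psi(a)\ge\frac{\delta\epsilon}2\,\psi(e).$$
The first inequality and (3.2) give $F(z_j)-F(z_{j+1})\succcurlyeq a/2\succ0$. The second completes the proof. ∎

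**Theorem 3.4.** *Let Assumption 3.1 hold. Algorithm 1 has a first critical cycle, and its index satisfies $j\le4\Delta/(\delta\epsilon)$. The point $z_j$ is $(\delta,\epsilon)$-critical,*
$$F(z_j)\prec F(z_{j-1})\prec\dots\prec F(z_0)\qquad\text{if } j\ge1,$$
*and the number of queries used to compute $z_j$ is at most*
$$\frac{4\Delta}{\delta\epsilon}+\frac{3\Delta\sqrt{m(L+M\delta)}}{\delta^{1/2}\epsilon^{3/2}}.$$

*Proof.* If cycles $0,\dots,j-1$ are not critical, Lemmas 3.3 and 2.3(a) give
$$\Delta\psi(e)\ge\psi\big(F(z_0)-F(z_j)\big)\ge\tfrac14j\delta\epsilon\,\psi(e).$$
This bounds $j$. Criticality and monotonicity follow from Lemma 3.3, and computing $z_j$ takes $jN$ queries. ∎

The theorem bounds the time at which a $(\delta,\epsilon)$-critical point is reached. It does not supply a stopping test, since the lengths of the gradients are not observed.

Next, we let $m=1$, $Q=\mathbb R_+$, $e=1$ and $F=f$. Assume $\epsilon\le L^2/M$, and put
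$$\delta=\sqrt{\epsilon/M},\qquad \Lambda=L\delta/\epsilon\ge1,\qquad \alpha=1/(9\Lambda^2).$$
In a critical cycle, some average of the points $y_k$ has gradient $O(\epsilon)$. Its coefficients depend on the unknown lengths of the gradients, so we cannot form it. We use WYL differences to find a substitute.

Write $\nu(y)=\nabla f(y)/\|\nabla f(y)\|$. If a query returns zero, a stationary point has been found and we stop. After a completed cycle, put $z=y_0$, $\nu=\nu(z)$ and $s_k=y_k-z$. Let $\Sigma$ be the unit simplex with coordinates $\omega_0,\dots,\omega_{N-1}$.

**WYL search:**

**Step 1:** With $W(s)=(\nu(z+\alpha s)-\nu)/\alpha$, compute $W(s_k)$ for $0\le k<N$ and $b=W(\delta\nu)/\delta$. For $\omega\in\Sigma$, put
$$s(\omega)=\sum_k\omega_ks_k,\qquad T(\omega)=\sum_k\omega_kW(s_k).$$
Carry out Steps 2 and 3 for each $\rho=2^{-i}$ with integer $1\le i\le\log_2\Lambda$.

**Step 2:** Put $Z=\{\omega\in\Sigma\mid\|T(\omega)\|\le\rho\}$ and
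$$G(\omega)=\big(1-\rho+\langle b,s(\omega)\rangle,\ \langle\nu,s(\omega)\rangle\big)\in\mathbb R^2.$$
If $0\in G(Z)$, choose $\omega^+=\omega^-\in Z$ with $G(\omega^\pm)=0$. Otherwise choose $\omega^\pm\in Z$ so that $G(\omega^+)$ and $G(\omega^-)$ generate the same convex cone as $G(Z)$.

**Step 3:** For $s=s(\omega^+)$ and $s=s(\omega^-)$, query $z+s$. If $\langle\nu,\nu(z+s)\rangle<0$, perform $\lceil\log_2\Lambda\rceil$ bisection steps on the sign of $\langle\nu,\nu(z+ts)\rangle$, $t\in[0,1]$.

The set $Z$ contains the vertex of $\Sigma$ corresponding to $s_0=0$. The choice in Step 2 is possible because a nonempty compact convex subset of $\mathbb R^2\setminus\{0\}$ generates a closed pointed cone with at most two extreme rays.

**Lemma 3.5.** *Let Assumption 3.1 hold in this scalar setting. The WYL search uses $N+O(\log^2(2\Lambda))$ queries. If the cycle is critical, then $z$ or one of the points queried by the search satisfies $\|\nabla f\|\le8\epsilon$.*

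*Proof.* The count is immediate. Put $\gamma=\|\nabla f(z)\|$; we may assume $\gamma>4\epsilon$. Choose $\omega^*\in\Sigma$ with $\|\sum_k\omega_k^*\nabla f(y_k)\|\le\epsilon$. Then $\gamma\le\epsilon+L\delta\le2\Lambda\epsilon$. Hence one of the values of $\rho$ satisfies
$$2\epsilon\le\gamma\rho<4\epsilon, \tag{3.3}$$
and we fix this value.

Let $H=\nabla^2f(z)$ and $P=I-\nu\nu^T$. The second derivative of $x\mapsto x/\|x\|$ has norm at most $2/\|x\|^2$. Therefore
$$\Big\|\frac{\nu+\xi}{\|\nu+\xi\|}-\nu-P\xi\Big\|\le4\|\xi\|^2\qquad(\|\xi\|\le\tfrac12).$$
For $\|s\|\le\delta$, apply this to $\xi=(\nabla f(z+\alpha s)-\nabla f(z))/\gamma$, whose norm is at most $\alpha L\delta/\gamma\le\frac19$. We obtain
$$\|\gamma W(s)-PHs\|\le\frac{4\alpha L^2\delta^2}{\gamma}+\frac{\alpha M\delta^2}2\le\alpha\epsilon\big(4\Lambda^2+\tfrac12\big)\le\frac\epsilon2. \tag{3.4}$$
In particular, $\|\gamma b-PH\nu\|\le\epsilon/(2\delta)$.

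Put $\beta=\langle\nu,H\nu\rangle$. By the symmetry of $H$,
$$\langle\nu,Hs\rangle=\langle PH\nu,s\rangle+\beta\langle\nu,s\rangle.$$
Also $\|\nabla f(z+s)-\gamma\nu-Hs\|\le M\delta^2/2=\epsilon/2$ for $\|s\|\le\delta$. Define the affine function
$$\ell(\omega)=\gamma\big(1+\langle b,s(\omega)\rangle\big)+\beta\langle\nu,s(\omega)\rangle=\gamma\rho+\langle(\gamma,\beta),G(\omega)\rangle.$$
The preceding estimates give, for all $\omega\in\Sigma$,
$$\|P\nabla f(z+s(\omega))-\gamma T(\omega)\|\le\epsilon,\qquad |\langle\nu,\nabla f(z+s(\omega))\rangle-\ell(\omega)|\le\epsilon. \tag{3.5}$$
Only the two numbers $\gamma$ and $\beta$ in this model are unknown.

Apply (3.5) at the vertices of $\Sigma$ and average with the coefficients $\omega^*$. This gives $\gamma\|T(\omega^*)\|\le2\epsilon$ and $\ell(\omega^*)\le2\epsilon$. By (3.3), $\omega^*\in Z$ and $\langle(\gamma,\beta),G(\omega^*)\rangle\le0$.

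The last inequality also holds at one of $\omega^\pm$. This is clear if $0\in G(Z)$. Otherwise it follows because $G(\omega^*)$ is a nonzero nonnegative combination of $G(\omega^\pm)$. Let $s$ be the corresponding vector, and put $\zeta(t)=\langle\nu,\nabla f(z+ts)\rangle$. The convexity of $Z$, (3.3) and (3.5) give
$$\|P\nabla f(z+ts)\|\le5\epsilon\quad(0\le t\le1),\qquad \zeta(0)>0,\qquad \zeta(1)\le5\epsilon.$$

If $\zeta(1)\ge0$, then $\|\nabla f(z+s)\|\le\sqrt{50}\,\epsilon<8\epsilon$. Otherwise the bisection brackets a zero of $\zeta$ in an interval of length at most $1/\Lambda$. Since $\zeta$ is $\Lambda\epsilon$-Lipschitz, the right endpoint is a queried point with $|\zeta|\le\epsilon$. The gradient there has norm less than $8\epsilon$. ∎

**Theorem 3.6.** *Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, with $f\ge f(z_0)-\Delta$. Let $0<\epsilon\le\min\{L^2/M,\ \Delta^{2/3}M^{1/3}\}$. Run Algorithm 1 with $\delta=\sqrt{\epsilon/M}$, and perform the WYL search after each cycle. Then one of the first*
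$$c\,\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$$
*query points satisfies $\|\nabla f\|\le8\epsilon$, where $c$ is an absolute constant.*

*Proof.* Since $M\delta\le L$, we have $N\le\lceil\sqrt\Lambda\rceil$. Hence a cycle and its search use $O(\sqrt\Lambda)=O(L^{1/2}M^{-1/4}\epsilon^{-1/4})$ queries. By Theorem 3.4, a critical cycle occurs among the first
$$1+\frac{4\Delta}{\delta\epsilon}\le5\Delta M^{1/2}\epsilon^{-3/2}$$
cycles. Either a query has returned zero by then, or Lemma 3.5 applies. ∎

Next, we turn to Assumption 3.2. Put
$$B(z,y)=F(z)-F(y)-JF(y)(z-y),$$
and let $\mathcal S$ be the closed convex hull of the vectors $2B(z,y)/\|z-y\|^2$ with $z\ne y$. For $\sigma\in\mathcal S$ and $q\in Q^*\setminus\{0\}$, we have $\mu_q\le\langle q,\sigma\rangle\le\kappa\mu_q$. Hence $\mathcal S$ is a compact subset of $\operatorname{int}Q$, and
$$\sigma'\preccurlyeq\kappa\sigma\qquad\text{for all }\sigma,\sigma'\in\mathcal S. \tag{3.6}$$
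Expanding $F(z)$ and $F(z')$ at $(1-t)z+tz'$, where $0\le t\le1$, shows that
$$F((1-t)z+tz')=(1-t)F(z)+tF(z')-\tfrac12t(1-t)\|z-z'\|^2\sigma\quad\text{for some }\sigma\in\mathcal S. \tag{3.7}$$

Every set $\{z\mid F(z)\preccurlyeq U\}$ is convex and compact. Define
$$\mathcal L=\{z\mid F(z)\preccurlyeq F(z_0)\},\qquad \psi_*=\min_{\mathcal S}\psi>0,\qquad R^2=\frac1{\psi_*}\max_{z\in\mathcal L}\psi\big(F(z_0)-F(z)\big).$$
By (3.7) with $t=\frac12$, we have $\operatorname{diam}\mathcal L\le3R$.

**Algorithm 2:**

**Step 0:** Given $z_0$ and any $r_0>0$, set $j=0$, $\tau=1/(60\sqrt\kappa)$ and $N=\lceil320\sqrt\kappa\,\rceil$.

**Step 1 (cycle $j$):** Set $x_0=z_j$, $w_0=0$ and $\eta=r_j^2/(2N)$. For $k=0,\dots,N-1$, query $y_k=x_k+\tau w_k$. If $y_k$ is $Q$-critical, end the cycle with $\hat z_j=x_k$. Otherwise compute
$$d_k=\Phi(y_k,w_k,\eta),\qquad x_{k+1}=x_k+\tau d_k,\qquad w_{k+1}=(1-\tau)d_k.$$
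If all $N$ steps are completed, set $\hat z_j=x_N$.

**Step 2:** If $\|\hat z_j-z_j\|\ge r_j/2$, call the cycle *long* and set
$$z_{j+1}=z_j+\frac{r_j}4\,\frac{\hat z_j-z_j}{\|\hat z_j-z_j\|},\qquad r_{j+1}=2r_j.$$
Otherwise call it *short* and set $r_{j+1}=r_j/2$. In this case set $z_{j+1}=\hat z_j$ if some earlier cycle was long, and $z_{j+1}=z_j$ if not.

**Step 3:** Increase $j$ by one and go to **Step 1**.

The extrapolation in Step 1 is that of Nesterov's method [19]. The next lemma replaces its usual estimate by one that involves no weights.

**Lemma 3.7.** *Let Assumption 3.2 hold. For each cycle $j$ there is $\sigma_j\in\mathcal S$ such that, with $E_j=\frac12\tau^2r_j^2\sigma_j$:*

*(a) $F(\hat z_j)\preccurlyeq F(z_j)+E_j$.*

*(b) If $\|z-z_j\|\le r_j$ and $b:=F(\hat z_j)-F(z)-E_j\in Q$, then $F(z_j)-F(z)\in Q$ and*
$$\psi(b)\le\tfrac9{128}\,\psi\big(F(z_j)-F(z)\big).$$

*Proof.* Put $J_k=JF(y_k)$, $a_k=-J_kd_k$, $p_k=p(a_k)$ and $s_k=d_k-w_k$. By (2.2), $\|d_k\|^2+\|s_k\|^2=\|w_k\|^2+2\eta$. Hence
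$$\|w_k\|^2+\sum_{i<k}\|s_i\|^2\le2k\eta\le r_j^2. \tag{3.8}$$

For a completed step, put $B_k=B(x_{k+1},y_k)$, which lies in $\frac12\tau^2\|s_k\|^2\mathcal S$. If the cycle ends early at step $k$, put $B_k=B(x_k,y_k)$, which lies in $\frac12\tau^2\|w_k\|^2\mathcal S$. By (3.8) and the convexity of $\mathcal S$, there is $\sigma_j\in\mathcal S$ with $\sum_kB_k\preccurlyeq E_j$. Each completed step satisfies
$$F(x_{k+1})-F(x_k)=-\tau a_k+B_k-B(x_k,y_k)\preccurlyeq-\tau a_k+B_k. \tag{3.9}$$
Summing gives (a), and (a) gives $F(z_j)-F(z)\succcurlyeq b\succcurlyeq0$ in (b).

For every $x$,
$$J_k(x-z)\succcurlyeq F(x)-F(z)-B(x,y_k). \tag{3.10}$$
If the cycle ends early at step $k$, then $J_k(x_k-z)\succcurlyeq b$. Since $y_k$ is $Q$-critical, $b\notin\operatorname{int}Q$, and so $\psi(b)=0$. We may therefore assume that the cycle is complete and that $\psi(b)>0$.

Put $b_k=F(x_k)-F(z)-\sum_{i<k}B_i$. By (3.9) and (3.10),
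$$b_k\succcurlyeq b_{k+1}+\tau a_k,\qquad b_N\succcurlyeq b,\qquad J_k(x_{k+1}-z)\succcurlyeq b_{k+1}.$$
Thus $\psi(b_k)\ge\psi(b_{k+1})+\tau\psi(a_k)$, and $t_k:=\log(\psi(b_k)/\psi(b_{k+1}))$ is positive. By Lemma 2.3(b),
$$\langle p_k,J_k(x_{k+1}-z)\rangle\ge\frac{\psi(b_{k+1})}{\psi(a_k)}\ge\frac{\tau}{\exp(t_k)-1}.$$

Let $v_k=x_k+w_k$. Then $v_{k+1}=v_k+s_k=x_{k+1}+(1-\tau)d_k$. Using (2.2), we get
$$\|v_{k+1}-z\|^2-\|v_k-z\|^2\le2\langle s_k,v_{k+1}-z\rangle\le2\eta(1-\tau)-\frac{2\eta\tau}{\exp(t_k)-1}.$$
Since $\|v_0-z\|^2\le r_j^2=2N\eta$, summation gives
$$\frac1N\sum_{k=0}^{N-1}\frac1{\exp(t_k)-1}\le\frac{2-\tau}\tau.$$
By Jensen's inequality, the mean $\bar t$ of the $t_k$ satisfies $\exp(-\bar t)\le1-\tau/2$. Therefore
$$\psi(b)\le\psi(b_N)\le(1-\tau/2)^N\psi(b_0)\le\exp(-8/3)\,\psi(b_0)\le\tfrac9{128}\,\psi(b_0).\qquad∎$$

**Lemma 3.8.** *Let Assumption 3.2 hold, and put $D=\max_{z\in\mathcal L}\|z-z_0\|$. If $z_j=z_0$ and $r_j\le D/(8\kappa)$, then cycle $j$ is long.*

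*Proof.* Put $J=JF(z_0)$ and $r=r_j$. Choose a unit vector $u$ with $z_0+Du\in\mathcal L$. Then $-Ju\succcurlyeq\frac D2\sigma$ for some $\sigma\in\mathcal S$. Let $h$ maximize $\psi(-Jh)$ subject to $\|h\|\le1$ and $-Jh\in Q$, and denote the maximum by $\bar\psi>0$.

Suppose the cycle is short. Then $z=\hat z_j+\frac r4(h+u)$ satisfies $\|z-z_0\|\le r$. By (3.6), both $B(z,z_0)$ and $E_j$ are at most $\frac12\kappa r^2\sigma$. Hence
$$F(\hat z_j)-F(z)-E_j\succcurlyeq-\tfrac r4Jh+\big(\tfrac{rD}8-\kappa r^2\big)\sigma\succcurlyeq-\tfrac r4Jh.$$
Since $F(z_0)-F(z)\preccurlyeq-J(z-z_0)$, Lemma 3.7(b) gives $\frac14r\bar\psi\le\frac9{128}r\bar\psi$, a contradiction. ∎

If $D=0$, then $z_0$ is Pareto-optimal, hence $Q$-critical, and the algorithm never moves. Assume $D>0$. By Lemma 3.8 there is a first long cycle $j_0$, and
$$r_{j_0}=2^{-j_0}r_0\ge\min\{r_0,\ D/(16\kappa)\}. \tag{3.11}$$

The values $F(z_j)$ need not decrease, so the analysis adds a reserve for future errors. For $j>j_0$, define
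$$\bar\sigma_j=\frac34\sum_{i\ge0}4^{-i}\sigma_{j+i}\in\mathcal S,\qquad U_j=F(z_j)+\tfrac23\tau^2r_j^2\bar\sigma_j,\qquad \mathcal L_j=\{z\mid F(z)\preccurlyeq U_j\},$$
$$\Gamma_j=\max\{\psi(U_j-F(z))\mid z\in\mathcal L_j,\ \|z-z_j\|\le r_j\},\qquad V_j=\frac{\Gamma_j}{\frac23\tau^2r_j^2\psi_*}.$$
Since $z_j\in\mathcal L_j$, taking $z=z_j$ shows that $V_j\ge1$. We call a short cycle $j>j_0$ *localizing* if $\|z-z_{j+1}\|<r_j/16$ for all $z\in\mathcal L_{j+1}$.

**Lemma 3.9.** *Under Assumption 3.2, $U_{j_0+1}\preccurlyeq F(z_0)$, and $U_{j+1}\preccurlyeq U_j$ for all $j>j_0$.*

*Proof.* Suppose cycle $j\ge j_0$ is long. Apply (3.7) to $z_j$ and $\hat z_j$ with $t=r_j/(4\|\hat z_j-z_j\|)\le\frac12$. Together with Lemma 3.7(a), this gives
$$F(z_{j+1})\preccurlyeq F(z_j)+\tfrac12E_j-\tfrac1{32}r_j^2\sigma\quad\text{for some }\sigma\in\mathcal S.$$
By (3.6) and $\kappa\tau^2=1/3600$,
$$U_{j+1}\preccurlyeq F(z_j)+\Big(\big(\tfrac14+\tfrac83\big)\kappa\tau^2-\tfrac1{32}\Big)r_j^2\sigma\preccurlyeq F(z_j).$$
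This proves the first assertion, and the second for long cycles.

Suppose cycle $j>j_0$ is short. Since $\bar\sigma_j=\frac34\sigma_j+\frac14\bar\sigma_{j+1}$, we have
$$F(\hat z_j)-E_j=U_{j+1}-\tfrac23\tau^2r_j^2\bar\sigma_j. \tag{3.12}$$
Lemma 3.7(a) now gives $U_{j+1}\preccurlyeq U_j$. ∎

**Lemma 3.10.** *Let Assumption 3.2 hold and let $j>j_0$.*

*(a) If cycle $j$ is not localizing, then $V_{j+1}\le\frac9{16}V_j$.*

*(b) If it is localizing, then $V_{j+1}\le4V_j$, and $r_i\le r_j/2$ for all $i>j$.*

*Proof.* Put $r=r_j$, and let $z$ attain the maximum in the definition of $\Gamma_{j+1}$.

Suppose the cycle is long. Then $\|z-z_j\|\le\frac94r$, so $z'=z_j+\frac49(z-z_j)$ lies within distance $r$ of $z_j$. By convexity and Lemma 3.9,
$$U_j-F(z')\succcurlyeq\tfrac49\big(U_{j+1}-F(z)\big)\succcurlyeq0.$$
Hence $\Gamma_{j+1}\le\frac94\Gamma_j$. Since the radius doubles, (a) holds in this case.

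Suppose the cycle is short and not localizing. By convexity, $\mathcal L_{j+1}$ contains a point at distance exactly $r/16$ from $z_{j+1}$. Let $u$ be the midpoint of this point and $z_{j+1}$. By (3.7) and (3.6), for some $\sigma\in\mathcal S$,
$$U_{j+1}-F(u)\succcurlyeq\frac{r^2}{2048}\,\sigma\succcurlyeq\tfrac43\tau^2r^2\bar\sigma_j.$$
The point $z'=\frac12(z+u)$ lies within $r/2$ of $z_{j+1}$, and hence within $r$ of $z_j$. By (3.12) and convexity,
$$F(\hat z_j)-F(z')-E_j\succcurlyeq\tfrac12\big(U_{j+1}-F(z)\big)\succcurlyeq0.$$
Lemma 3.7(b) gives
$$\tfrac12\Gamma_{j+1}\le\tfrac9{128}\,\psi\big(F(z_j)-F(z')\big)\le\tfrac9{128}\Gamma_j.$$
Since the radius halves, (a) holds again.

Finally, suppose the cycle is localizing. We have $\|z-z_j\|\le r$ and $U_{j+1}\preccurlyeq U_j$, so $\Gamma_{j+1}\le\Gamma_j$ and $V_{j+1}\le4V_j$. All later iterates lie in the compact set $\mathcal L_{j+1}$, whose diameter is less than $r/8$. A later long cycle $i$ moves the iterate by $r_i/4$, so $r_i<r/2$. The ratio $r_i/r$ is a power of two, so $r_{i+1}=2r_i\le r/2$. Since $r_{j+1}=r/2$ and short cycles reduce the radius, (b) follows. ∎

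**Theorem 3.11.** *Let Assumption 3.2 hold. The sequence generated by Algorithm 2 satisfies $F(z_j)\preccurlyeq F(z_0)$ for all $j$, and it converges to a Pareto-optimal point $z^*$. There is an absolute constant $c$ such that, for $0<\epsilon\le r_0/2$,*
$$\|z_j-z^*\|\le\epsilon\qquad\text{whenever}\qquad j\ge c\log\frac{\kappa(R+r_0)}{\epsilon}.$$
*Each cycle uses at most $\lceil320\sqrt\kappa\,\rceil$ queries.*

*Proof.* We may assume $D>0$. For $j\le j_0$ we have $z_j=z_0$. For $j>j_0$, Lemma 3.9 shows that the compact sets $\mathcal L_j$ are nested and contained in $\mathcal L$. This proves the first assertion.

A long cycle satisfies $r_j/4\le\operatorname{diam}\mathcal L\le3R$, so $r_j\le24R$ for all $j>j_0$. By Lemma 3.10(b), the $t$-th localizing cycle has radius at most $48R\,2^{-t}$. After that cycle,
$$\operatorname{diam}\mathcal L_j\le6R\,2^{-t}. \tag{3.13}$$

If at most $t$ of the first $K$ cycles after $j_0$ are localizing, then Lemma 3.10 gives $1\le V_{j_0+1}\,4^t(9/16)^{K-t}$. Hence
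$$K\le4t+2\log V_{j_0+1}. \tag{3.14}$$
So there are infinitely many localizing cycles. By (3.13), the sets $\mathcal L_j$ shrink to a single point $z^*$, and $\|z_j-z^*\|\le\operatorname{diam}\mathcal L_j$. If $F(z)\preccurlyeq F(z^*)$, then $z$ belongs to every $\mathcal L_j$, so $z=z^*$. Thus $z^*$ is Pareto-optimal.

If $D\le\epsilon/2$, the required estimate holds for every $j$. Otherwise (3.11) gives $r_{j_0}\ge\epsilon/(32\kappa)$. Also $\Gamma_{j_0+1}\le R^2\psi_*$ by Lemma 3.9. Therefore
$$j_0\le\log_2\frac{32\kappa r_0}\epsilon,\qquad V_{j_0+1}\le5400\,\kappa\Big(\frac{16\kappa R}{\epsilon}\Big)^2.$$
Taking $t=\lceil\log_2(6R/\epsilon)\rceil$ in (3.13) and (3.14) completes the proof. ∎

## 4. Examples

This section specializes the results to standard cones and shows that the order in Theorem 3.11 cannot be improved. We report no numerical experiments.

**Example 4.1 (multiobjective problems).** For $Q=\mathbb R^m_+$, subproblem (2.1) minimizes
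$$\tfrac12\|d-w\|^2-\frac\eta m\sum_{i=1}^m\log\langle-\nu_i,d\rangle,$$
where $\nu_i$ is the unit gradient of $F_i$ at $y$. For $m=1$, its solution is
$$d=w-\tfrac12\Big(\langle\nu,w\rangle+\sqrt{\langle\nu,w\rangle^2+4\eta}\Big)\nu.$$

Suppose $F_i=h_i\circ f_i$, where each $h_i$ is continuously differentiable with $h_i'>0$. Then $F$ and $(f_1,\dots,f_m)$ have the same Pareto-optimal points and produce the same iterates. Thus Assumption 3.2 is needed only for the $f_i$, which the method need not know.

For instance, the test problems MOP2 and FF1 [11], used in [25], have nonconvex objectives of the form $1-\exp(-\|z-c_i\|^2)$. Theorem 3.11 applies to them with $\kappa=1$ and gives linear convergence from every starting point.

**Example 4.2 (matrix objectives).** Let $Q$ be the cone of positive semidefinite $k\times k$ matrices, which is not finitely generated for $k\ge2$. Here $\psi$ is a multiple of $\det^{1/k}$, so (2.1) is a log-determinant problem. Each query may be distorted by its own unknown congruence $X\mapsto AXA^T$.

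Assumption 3.2 holds if every function $z\mapsto\xi^TF(z)\xi$ with $\xi\ne0$ is strongly convex with condition number at most $\kappa$, because such functions are closed under addition. Moreover, $p(a)=a^{-1}/k$ and $b\preccurlyeq\operatorname{tr}(a^{-1}b)\,a$. Hence $m$ can be replaced by $k$ in Lemma 2.3(c), in Algorithm 1 and in Theorem 3.4.

**Example 4.3 (optimality).** For any $Q$ and $e\in\operatorname{int}Q$, let $F=fe$, where $f$ is strongly convex with condition number $\kappa$. Then Assumption 3.2 holds, and the only Pareto-optimal point is the minimizer of $f$.

For $\kappa\ge2$ and sufficiently large dimension, every deterministic first-order method needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ evaluations in the worst case to reduce the distance to this point by a factor $\epsilon$ [18, 19]. Thus Theorem 3.11 has the optimal order as $\epsilon\to0$ on every cone, even among methods that see $F$ and $JF$ exactly.

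## 5. Conclusion

We gave two methods for VOPs whose iterates are unaffected by any reweighting of the Jacobian, even one that changes at every query. For strongly convex problems, this restriction does not change the optimal order of complexity on any ordering cone. For nonconvex problems with Lipschitz first and second derivatives, it still permits accelerated descent to Goldstein critical points. With one objective, WYL differences recover enough of the local model to attain the optimal order $\epsilon^{-7/4}$.

Our bounds count queries and assume exact solutions of the subproblems, which may be costly for cones with no explicit characteristic function. For nonconvex problems with $m\ge2$, we prove only Goldstein criticality. Whether a weight-free method can reach a $(0,\epsilon)$-critical point with $F(z)\preccurlyeq F(z_0)$ in $O(\epsilon^{-7/4})$ queries remains open.
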